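\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\ind}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Residualised Treatments and Average Partial Effects:\\ A Short Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the R-OLS theorem of \cite{Schaeper}. The theorem states that regressing an outcome on the exogenous part of a treatment recovers the average partial effect (APE), provided the outcome model is a polynomial of degree at most $M$ in the treatment and the exogenous part has the first $M+1$ moments of a centred normal distribution. With the confounders held fixed, the outcome model is a polynomial in the exogenous part, and the moment conditions give the result term by term. The coefficients of this polynomial are never computed, which removes the binomial expansions and double sums of the original proof. No auxiliary lemma is used, and moments of the confounders that the original calculation requires need not exist.

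\bigskip
\noindent\textbf{Keywords:} \emph{average partial effect, R-OLS, Stein's identity, moment conditions, identification}
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the identification of the average partial effect $E[\partial_X Y]$ when $Y=g(X,Z)+\varepsilon$ and the treatment $X=r(Z)+\nu$ contains an error $\nu$ that is independent of the confounders $Z$. The main theorem of \cite{Schaeper} equates the APE with the R-OLS estimand $E[\nu Y]/E[\nu^2]$ when $g$ is polynomial in the treatment and finitely many moments of $\nu$ are those of a centred normal variable. We prove the theorem with one line of algebra and one integration.

Two lines of earlier work bear on the argument. The first interprets regression coefficients as weighted averages of derivatives \citep{Yitzhaki,GrahamPinto}. Within it, \citet[Example 4]{Hines} note that the weights of the partialling-out estimand equal one if the treatment is conditionally normal with constant variance. \citet[Section 2.2]{LalChou} study the same estimand by conditioning on the confounders and centring the response function at $r(Z)$, after which they apply the mean value theorem. We use the same conditioning and centring.

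The second line concerns the identity $E[\nu f(\nu)]=\sigma^2E[f'(\nu)]$ for $\nu\sim N(0,\sigma^2)$ \citep{Stein}. It is well known that for monomials $f$ this is the recursion for the normal moments. \citet[Lemma 7]{Mackey} use that recursion to characterise normal treatment errors in the partially linear model. \cite{Srinivasan} pass by linearity from monomials to polynomials of bounded degree, and so link a Stein identity on such polynomials to finitely many normal moments. \cite{Schaeper} also presents the R-OLS theorem as an extension of Stein's identity, but proves it by explicit expansion. We know of no other proof of the full theorem in the literature.

The ingredients are therefore standard, and the contribution is to show that together they make the expansion unnecessary. The moment conditions are precisely the statement of the theorem for the $M+1$ outcomes $Y=1,\nu,\dots,\nu^M$. For fixed $Z$, every admissible outcome model is a linear combination of these, and both the estimand and the APE are linear in the outcome model.

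Section \ref{sec:model} states the assumptions and the theorem. Section \ref{sec:comparison} compares the proof with other arguments. Section \ref{sec:bias} records two by-products, on which the proof does not depend, and Section \ref{sec:conclusion} concludes. Appendix A contains the proofs.

\section{Model and Estimand}\label{sec:model}

The result concerns population quantities, so we work with a single draw $(Y,X,Z)$. All functions are measurable.

\subsection{Assumptions}

The following are Assumptions 1 and 2 of \cite{Schaeper}.

\begin{assumption}[Outcome and Treatment]\label{a:dgp}
For some $M\in\mathbb N$ and functions $r,g_0,\dots,g_M:\mathbb R^K\to\mathbb R$,
\[
Y=g(X,Z)+\varepsilon,\qquad g(x,z)=\sum_{m=0}^M x^m g_m(z),\qquad X=r(Z)+\nu,
\]
where $E[\varepsilon\mid X,Z]=0$, $\nu\ind Z$, $E|\nu Y|<\infty$ and $\sigma^2:=E[\nu^2]\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Moments of the Treatment Error]\label{a:mom}
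\[
E[\nu]=0\qquad\text{and}\qquad E[\nu^{k+1}]=k\,\sigma^2E[\nu^{k-1}]\quad\text{for }k=1,\dots,M.
\]
\end{assumption}

The original writes the second assumption with the index $p=k-1$ and divides by $k\sigma^2$, which leaves $\sigma^2>0$ implicit. The recursion makes the moments of $\nu$ finite up to order $M+1$.

\subsection{Estimand}

Write $\partial_XY=\partial_x g(X,Z)$. Like the original, the statement below presupposes that the APE $E[\partial_XY]$ is defined. We need this only in the weakest sense, that the expectation is not of the form $\infty-\infty$. Section \ref{sec:bias} shows that this is automatic unless $\nu$ takes finitely many values.

\begin{theorem}[R-OLS; \citealp{Schaeper}, Theorem 1]\label{thm:main}
If Assumptions \ref{a:dgp} and \ref{a:mom} hold, then
\[
\beta:=\frac{E[\nu Y]}{E[\nu^2]}=E[\partial_XY].
\]
\end{theorem}

The proof opens Appendix A. It fixes $Z=z$, applies Assumption \ref{a:mom} to each term of the polynomial $t\mapsto g(r(z)+t,z)$, and integrates over $z$.

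\begin{remark}[Conditional Moments]
Remark 1 of \cite{Schaeper} states, without a separate proof, that independence and Assumption \ref{a:mom} can be replaced by $E[\nu\mid Z]=0$ and $E[\nu^{k+1}\mid Z]=k\sigma^2E[\nu^{k-1}\mid Z]$ for $k=1,\dots,M$. Our proof covers this version too. One takes the expectations in equation \eqref{eq:key} under the conditional law of $\nu$ given $Z=z$ and integrates over $z$ as before.
\end{remark}

\subsection{Example: $M=3$}

For fixed $Z$, a cubic outcome model is a linear combination of $1,\nu,\nu^2,\nu^3$. For these four outcomes, the two sides of $E[\nu Y]=\sigma^2E[\partial_XY]$ are
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc}
Y & 1 & \nu & \nu^2 & \nu^3\\ \hline
E[\nu Y] & E[\nu] & \sigma^2 & E[\nu^3] & E[\nu^4]\\
\sigma^2E[\partial_XY] & 0 & \sigma^2 & 2\sigma^2E[\nu] & 3\sigma^4
\end{array}
\]
Assumption \ref{a:mom} says that the last two rows agree. The same comparison shows, for every $M$, that the assumption is necessary: if $E|\nu|^{M+1}<\infty$, each outcome $Y=(X-r(Z))^k$ with $0\le k\le M$ is allowed by Assumption \ref{a:dgp}.

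\section{Comparison with Other Arguments}\label{sec:comparison}

The original proof expands every $(r(Z)+\nu)^m$ by the binomial theorem and factors the expectations in the resulting double sum. It then splits off one term, shifts the inner index, applies $\binom{m}{p+1}=\frac{m}{p+1}\binom{m-1}{p}$, inserts the moment conditions, and uses the binomial theorem again to reassemble the sum. Its combinatorial steps compute the coefficients of the shifted polynomial and verify on them that shifting commutes with differentiation. Since the moment conditions apply whatever the coefficients are, all of these steps can be dropped.

Fixing $Z$ also saves an integrability requirement. The original calculation passes through the expectations $E[r(Z)^{m-p}g_m(Z)]$, which need not be finite under Assumption \ref{a:dgp}. For instance, let $Z$ be standard Cauchy, $\nu\sim N(0,1)$, $X=Z+\nu$ and $Y=(X-Z)^3$. Both assumptions hold and $\beta=E[\partial_XY]=3$, yet the double sum contains $E[Z^2]=\infty$ with both signs. The proof in Appendix A applies to this case unchanged.

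One could instead reduce the theorem to the normal case, by replacing $\nu$ with a normal variable that has the same first $M+1$ moments. Justifying the replacement already takes the polynomial in $\nu$ on which our proof rests, and that route then also needs the normal moments and Stein's lemma. Likewise, a proof through weighted derivatives must first establish the weighting formula, and then show that the weights leave the means of polynomials of degree below $M$ unchanged. The second step is our equation \eqref{eq:key} in another form.

\section{Existence and Bias}\label{sec:bias}

Let $a_k(z)=\partial_x^kg(r(z),z)/k!$ be the coefficient of $t^k$ in $g(r(z)+t,z)$, so that
\begin{equation}\label{eq:expansion}
g(X,Z)=\sum_{k=0}^M a_k(Z)\,\nu^k,\qquad \partial_XY=\sum_{k=1}^M k\,a_k(Z)\,\nu^{k-1}.
\end{equation}
The first by-product is that the APE exists in particular whenever the error is continuously distributed.

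\begin{lemma}[Existence of the APE]\label{lem:exist}
Suppose Assumption \ref{a:dgp} holds, $E|\nu|^{M+1}<\infty$, and $\nu$ is not concentrated on a finite set. Then $a_0(Z),\dots,a_M(Z)$ and $\partial_XY$ are integrable.
\end{lemma}

For errors with finite support the APE can be undefined. Let $\nu=\pm1$ with equal probability, $Z$ standard Cauchy, $X=Z+\nu$, $\varepsilon=0$ and $g(x,z)=z\{(x-z)^2-1\}$. Then $Y=0$ and both assumptions hold with $M=2$, but $\partial_XY=2Z\nu$ has no expectation. The presupposition stated before Theorem \ref{thm:main} is thus inherent in the theorem. Even in such cases, integrating \eqref{eq:key} shows that $\beta$ equals the iterated mean of $\partial_XY$, taken first over $\nu$ and then over $Z$.

The second by-product measures the effect of violating the moment recursion. It is a single-sum counterpart of the decomposition in Lemma 3 of \cite{Schaeper}.

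\begin{lemma}[Bias of R-OLS]\label{lem:bias}
Under the conditions of Lemma \ref{lem:exist} and $E[\nu]=0$,
\[
\beta-E[\partial_XY]=\sum_{k=2}^M E[a_k(Z)]\left(\frac{E[\nu^{k+1}]}{\sigma^2}-k\,E[\nu^{k-1}]\right).
\]
\end{lemma}

For a cubic model and a symmetric error with kurtosis $\kappa$, the bias is therefore $\sigma^2(\kappa-3)E[g_3(Z)]$, whatever the function $r$.

\section{Conclusion}\label{sec:conclusion}

The moment conditions behind R-OLS are Stein's identity for the monomials of degree at most $M$. Linearity carries the identity to the outcome model at each value of the confounders, and averaging over the confounders gives the theorem of \cite{Schaeper} under its original assumptions.

\section*{Appendix A. Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $z$. The function $f_z(t):=g(r(z)+t,z)$ is a polynomial of degree at most $M$, say $\sum_{k=0}^M a_kt^k$. By Assumption \ref{a:mom},
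\begin{equation}\label{eq:key}
E[\nu f_z(\nu)]=\sum_{k=0}^M a_kE[\nu^{k+1}]=\sigma^2\sum_{k=1}^M k\,a_kE[\nu^{k-1}]=\sigma^2E[f_z'(\nu)].
\end{equation}
Now $f_Z'(\nu)=\partial_XY$, while $\nu f_Z(\nu)=\nu g(X,Z)=E[\nu Y\mid X,Z]$ is integrable with mean $E[\nu Y]$.\footnote{The last equality uses $E[\varepsilon\mid X,Z]=0$ and the fact that $\nu=X-r(Z)$ is a function of $(X,Z)$. It needs no further moments, since it can be checked on each event $\{|\nu|+|g(X,Z)|\le n\}$, where the factors taken out of the conditional expectation are bounded.} Since $\nu\ind Z$, integrating the two ends of \eqref{eq:key} over the law of $Z$ gives $E[\nu Y]=\sigma^2E[\partial_XY]$ by the Fubini--Tonelli theorem.
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:exist}]
On polynomials of degree at most $M$, the quantity $\|f\|:=E|\nu f(\nu)|$ is finite. It is a norm, because $tf(t)$ has finitely many zeros when $f\neq0$. Linear functionals on a finite-dimensional normed space are bounded, so there is a constant $C$ with $|a_k(z)|\le C\|f_z\|$ for all $k$ and $z$. Integrating over $z$, and using $\nu\ind Z$ and $\nu g(X,Z)=E[\nu Y\mid X,Z]$, we obtain
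\[
E|a_k(Z)|\le C\,E|\nu g(X,Z)|\le C\,E|\nu Y|<\infty .
\]
By \eqref{eq:expansion} and independence, $\partial_XY$ is then integrable.
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:bias}]
We have $E[\nu Y]=E[\nu g(X,Z)]$, so \eqref{eq:expansion}, Lemma \ref{lem:exist} and independence give
\[
\beta=\sum_{k=0}^M E[a_k(Z)]\,\frac{E[\nu^{k+1}]}{\sigma^2},\qquad
E[\partial_XY]=\sum_{k=1}^M E[a_k(Z)]\,k\,E[\nu^{k-1}].
\]
In the difference, the term with $k=0$ vanishes because $E[\nu]=0$, and the terms with $k=1$ cancel.
\end{proof}

\end{document}
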